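# How Many Series Terms Can the First Stage Use? A Sharp Limit to Oracle Efficiency in Additive Regression with an Endogenous Regressor

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ozabaci, Henderson and Su (2013) estimate an additive triangular model by two series regressions and a local-linear step. At a bandwidth of order $n^{-1/5}$, their oracle limit allows $o(n^{6/25})$ spline terms. We determine how far this number can be raised when there is one endogenous regressor, no included exogenous regressor and any fixed number of continuous instruments. We assume smooth regression functions, a positive Lipschitz design density and one monotone instrument. The two series steps use $\kappa_1$ and $\kappa$ terms, each growing faster than $n^{1/5}$ and at most $n^{2/3}$. The estimate of the structural function then differs from the oracle estimate by $(\kappa_1/n)B(x)$, up to negligible terms, where $B$ solves an explicit integral equation. Wherever $B(x)\neq0$, the oracle limit holds if and only if $\kappa_1=o(n^{3/5})$. We compute $B$ in an example, in which fitting the first stage on an independent sample leaves it unchanged.

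**Keywords:** Additive Regression, Control Function, Generated Regressors, Many Instruments, Oracle Estimation

**JEL Classification Codes:** C14, C26, C36

## 1 Introduction

A series fit followed by one kernel backfitting step is a standard route to oracle efficiency in additive models (Horowitz and Mammen, 2004; Wang and Yang, 2007). Ozabaci, Henderson and Su (2013, hereafter OHS) carry this method to the triangular system of Newey et al. (1999), where one regressor is a first-stage residual. Their theory leaves little room for tuning. They recommend a common number $\kappa$ of terms in the two series steps. With splines, two derivatives and a bandwidth of order $n^{-1/5}$, their Assumption A5* then requires $n^{1/5}\ll\kappa\ll n^{6/25}$. With observed regressors, by contrast, Wahl (2014) obtains oracle risk bounds from a pilot of dimension nearly $n$. It is therefore natural to ask whether endogeneity imposes a real upper limit.

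In this paper we show that it does, and that the limit is $n^{3/5}$. We treat one endogenous regressor, no included exogenous regressor and an additive first stage, under the conditions of Section 3.1. The numbers of terms $\kappa_1$ and $\kappa$ in the two series steps may vary separately, above the undersmoothing bound $n^{1/5}$ and up to $n^{2/3}$. Throughout this range the estimator carries a bias $(\kappa_1/n)B(x)$ that does not depend on $\kappa$. The oracle limit therefore holds when $\kappa_1=o(n^{3/5})$, and fails otherwise at every point where $B(x)\ne0$. A simple example has $B(x)=\frac{10}{3}(x-\frac12)$.

The order $\kappa_1/n$ is familiar from two-stage least squares with many instruments (Nagar, 1959; Bekker, 1994). The closest earlier result is that of Cattaneo et al. (2019). They find an own-observation bias and a first-stage variance bias of this order in two-step estimators with a smooth, finite-dimensional second step. Both sources appear below. For nonparametric second steps, Newey et al. (1999), Mammen et al. (2012) and OHS require the first-stage error to be small relative to the second-stage knot spacing or bandwidth. When $\kappa_1=\kappa$, that requirement already fails at $n^{1/3}$. At $n^{3/5}$ a typical residual is displaced by $n^{2/5}$ knots, so the spline basis cannot be linearized.

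Our argument avoids linearizing the basis. We show that, given the fitted first stage and the other observations in its half of the sample, each observation has nearly its original density. Martingale inequalities then apply as though the first stage had been fixed in advance. Conditioning on an algorithm's output in this way is an idea from differential privacy (Jung et al., 2020; Steinke et al., 2023). So is the use of the data's own randomness in place of added noise (Bhaskar et al., 2011).

Section 2 gives the model and the estimator, and Section 3 the assumptions and theorems. Section 4 shows that the bias is present and treats an independent first-stage sample. Section 5 concludes. Proofs are in the Appendix.

## 2 Methodology

This section fixes the model and the estimator. Dots denote derivatives of univariate functions, a prime on a vector denotes its transpose, and $\overset{D}{\to}$ and $\overset{P}{\to}$ denote convergence in distribution and in probability.

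### 2.1 Model

Let $X$ be scalar and $\mathbf Z\in[0,1]^d$. We consider

$$
Y=g(X)+\lambda(U)+e,\qquad X=m(\mathbf Z)+U,\qquad m(z)=\sum_{k=1}^d m_k(z_k), \tag{2.1}
$$

where $E(U|\mathbf Z)=0$ and $E(e|X,\mathbf Z)=0$. Here $g$ is the structural function and $\lambda$ is the control function.

We estimate $g$ on a compact interval, scaled to be $[0,1]$ and called the *window*. The window may be the whole support of $X$, as in OHS, in which case no observation is discarded. We normalize $\int_0^1g=0$ and absorb the intercept in $\lambda$. OHS normalize at a point. We use an integral so that the normalization does not itself add a pointwise estimation error.

### 2.2 Estimation

All splines have a fixed degree of at least one and simple, equally spaced knots. The three steps are as follows.

1. Regress $X_i$ on additive splines in $\mathbf Z_i$ with knot spacing $1/\kappa_1$. Call the fit $\tilde m$ and put $\tilde U_i=X_i-\tilde m(\mathbf Z_i)$.
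2. Among observations in the window, regress $Y_i$ on $a(X_i)+b(\tilde U_i)$. Here $a$ and $b$ are splines on $[0,1]$ and $\mathbb R$ with knots at the multiples of $1/\kappa$, and $\int_0^1a=0$. Let $(\tilde g,\tilde\lambda)$ be any minimizer.
3. Run a local-linear regression of $Y_i-\tilde\lambda(\tilde U_i)$ on $X_i$ at a fixed $x_0\in(0,1)$, with kernel $K$ and bandwidth $h$.

The result is an estimate $\hat\gamma=(\hat g(x_0),\hat{\dot g}(x_0))'$ of $\gamma=(g(x_0),\dot g(x_0))'$. The oracle estimate $\bar\gamma$ applies step 3 to $Y_i-\lambda(U_i)$.

## 3 Asymptotic properties

We list our conditions and then state the expansion and its consequences.

### 3.1 Assumptions

**Assumption A1.** (i) The observations are IID and $X$ is bounded. (ii) $\mathbf Z$ has a positive Lipschitz density on $[0,1]^d$, with marginals $f_k$, and $E(U^2|\mathbf Z=z)$ is Lipschitz. (iii) The law of $(X,\mathbf Z)$, restricted to $[0,1]^{1+d}$, has a positive Lipschitz density $f$.

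**Assumption A2.** The functions $g$ and $m_k$ are twice continuously differentiable on $[0,1]$, as is $\lambda$ on $\mathbb R$. The derivative $\dot m_1$ has no zero.

**Assumption A3.** $E(e^4|X,\mathbf Z)$ is bounded, and $\sigma^2(x)=E(e^2|X=x)$ is positive and continuous at $x_0$.

**Assumption A4.** $K$ is a symmetric, compactly supported density that is Lipschitz on $\mathbb R$, and $h\asymp n^{-1/5}$.

**Assumption A5.** $\min(\kappa_1,\kappa)/n^{1/5}\to\infty$ and $\max(\kappa_1,\kappa)\le n^{2/3}$.

Assumptions A1 and A2 are primitive conditions and are not nested with those of OHS. In particular, we assume no eigenvalue bound for the second-stage design. The lower bound in A5 is their undersmoothing condition for two derivatives. No relation between $\kappa_1$ and $\kappa$ is imposed.

### 3.2 Theorems

Let $f_X$, $f_U$ and $f_{XU}$ be the densities of $X$, $U$ and $(X,U)$ on the event $X\in[0,1]$, without renormalization. Conditional expectations given $U$ are also taken on this event. Define

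$$
v_j(z)=\sum_{k=1}^d\frac{E(U^{2j}|Z_k=z_k)}{f_k(z_k)},\qquad j=0,1.
$$

After multiplication by $\kappa_1/n$, these are the locally averaged leverage and variance of the first-stage fit. Put

$$
\psi=U\dot\lambda(U)v_0(\mathbf Z)-\tfrac12\ddot\lambda(U)v_1(\mathbf Z),\qquad
\eta(u)=\frac1{f_U(u)}\frac{d}{du}\Big\{\dot\lambda(u)f_U(u)E[v_1(\mathbf Z)|U=u]\Big\}.
$$

The bias function $B$ is defined by the backfitting equations

$$
B(x)=E[\psi-B_U(U)|X=x],\qquad B_U(u)=E[\psi-B(X)|U=u]+\eta(u),\qquad\int_0^1B=0. \tag{3.1}
$$

Lemma A.7 shows that they have a unique solution with $B\in L^2[0,1]$. The first equation defines $B$ at each interior point.

**Theorem 3.1** *Let $H=\mathrm{diag}(1,h)$. Under Assumptions A1–A5,*

$$
H(\hat\gamma-\bar\gamma)=\frac{\kappa_1}{n}\begin{pmatrix}B(x_0)\\0\end{pmatrix}+o_P\Big(\frac{\kappa_1}{n}+n^{-2/5}\Big).
$$

The term involving $v_0$ comes from each observation's influence on its own fitted value. The terms involving $v_1$ come from measurement error in the control variable.

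Let $\mu_2=\int y^2K(y)dy$. The usual local-linear bias and covariance are

$$
\mathbf b=\big(\tfrac12\mu_2h^2\ddot g(x_0),\,0\big)',\qquad
\Omega=\frac{\sigma^2(x_0)}{f_X(x_0)}\,\mathrm{diag}\Big(\int K^2,\ \mu_2^{-2}\int y^2K^2\Big).
$$

**Theorem 3.2** *Let Assumptions A1–A5 hold.*

*(i) If $\kappa_1\sqrt{h/n}\to c\in[0,\infty)$, then $\sqrt{nh}\,H(\hat\gamma-\gamma-\mathbf b)\overset{D}{\to}N\big((cB(x_0),0)',\Omega\big)$.*

*(ii) If $\kappa_1/n^{3/5}\to\infty$, then $(n/\kappa_1)[\hat g(x_0)-g(x_0)]\overset{P}{\to}B(x_0)$.*

*(iii) If $B(x_0)\ne0$, the oracle limit $N(0,\Omega)$ holds if and only if $\kappa_1=o(n^{3/5})$.*

For $\kappa_1=\kappa$, the exponent $6/25$ in the conditions for Theorem 3.2(i) of OHS can thus be raised to $3/5$ in this model. Past that point, when $B(x_0)\neq0$, the estimator loses the oracle rate as well as the oracle distribution. No choice of $\kappa$ allowed by A5 repairs it.

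## 4 Balanced designs and sample splitting

We now show that $B$ need not vanish. Call a design *balanced* if each instrument is uniformly distributed and $E(U^2|\mathbf Z)$ is constant.

**Proposition 4.1** *Let Assumptions A1–A5 hold.*

*(i) If $\tilde m$ is computed from an independent sample of size $n$, Theorems 3.1 and 3.2 hold with $v_0$ replaced by zero. In a balanced design this leaves $B$ unchanged.*

*(ii) In any balanced design, the control functions for which $B=0$ almost everywhere form a proper linear subspace of $C^2(\mathbb R)$.*

*(iii) Let $Z$ be uniform on $[0,1]$, let $U$ be uniform on $[-1,1]$ and independent of $Z$, and let $X=Z+U$ and $\lambda(u)=u-u^3/3$. Then, for every $g$,*

$$
B(x)=\tfrac{10}{3}\big(x-\tfrac12\big).
$$

Part (ii) covers designs in which no observation is discarded. For instance, take $Z$ uniform and $m(z)=\frac12+c(z-\frac12)$ with $c>0$ small. Give $X$, conditionally on $Z=z$, the quadratic density on $[0,1]$ with mean $m(z)$ and variance $1/12$.

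The slope in (iii) has a familiar form. For a linear model with $\lambda(u)=\rho u$, the leading many-instrument bias is $\kappa_1/n$ times $\rho\,\mathrm{Var}(U)/\mathrm{Var}(m(Z))$. In the example, $\dot\lambda(U)$ averages $5/6$ on the window, and $\frac56\cdot\frac13\cdot12=\frac{10}3$.

## 5 Conclusion

For one endogenous regressor, no included exogenous regressor and series dimensions satisfying A5, we have shown that the three-step estimator is oracle efficient with $o(n^{3/5})$ first-stage terms. In general it is not oracle efficient with more. This lower bound concerns the estimator and is not a minimax bound. We have not treated several endogenous regressors or data-driven knots. Nor have we determined the smallest admissible number of terms, or the threshold for the gradient alone.

## Appendix

## A Proof of the Results in Section 3

Put

$$
\delta=\kappa_1/n,\qquad\varepsilon=\delta+n^{-2/5},\qquad\Delta=\tilde m-m,\qquad\tau=1\{0\le X\le1\}.
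$$

By A5, $n^{-1/5}\le\sqrt\varepsilon\le2n^{-1/6}$. The letters $c,C$ denote positive constants and $L$ a power of $\log n$. All three may change from line to line. We write $A_n=\tilde O(a_n)$ if $|A_n|\le La_n$ with probability approaching one (w.p.a.1). An event is *negligible* if its probability decays faster than every power of $n$.

For a function $\varphi$ of $O=(X,\mathbf Z)$, possibly depending on $\tilde m$, let $P_n\varphi$ be its sample mean and $P\varphi$ its integral with $\tilde m$ held fixed. Two such functions are $\tilde U=X-\tilde m(\mathbf Z)$ and

$$
R=\lambda(U)-\lambda(\tilde U).
$$

Conditional expectations given $X$, $U$ or $\tilde U$ refer to $P$ restricted to the window. Let $\langle\varphi_1,\varphi_2\rangle_n=P_n(\tau\varphi_1\varphi_2)$, with norm $\|\cdot\|_n$, and let $\|\varphi\|_P^2=P(\tau\varphi^2)$. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ are Lebesgue norms.

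We use standard stability and approximation properties of B-splines (Schumaker, 2007). We also use Freedman's inequality (Tropp, 2011), which includes Bernstein's: if $S$ is a sum of symmetric $k\times k$ martingale differences of norm at most $b$, and $V$ is the sum of their conditional second moments, then

$$
\Pr(\|S\|\ge y,\ \|V\|\le s^2)\le2k\exp\{-y^2/(2s^2+2by/3)\}.
$$

We first record some properties of the design. Changing variables from $z_1$ to $m(z)$ shows that $M=m(\mathbf Z)$ has a bounded density, that $f_{XU}$ is bounded, and that

$$
\int|f_{XU}(x,u+s)-f_{XU}(x^*,u)|\,du\le C(|s|+|x-x^*|). \tag{A.1}
$$

The function $f_U(u)=\int1\{0\le u+m(z)\le1\}f(u+m(z),z)dz$ is comparable to $\Pr(-u\le M\le1-u)$. It is Lipschitz, as are $f_UE(v_1|U)$ and $f_UE(X|U)$.

Let $\mu(y)$ be the infimum of $\Pr(M\in I)$ over unit intervals $I\ni y$, and let $F$ be the distribution function of $M$. Each such interval contains $[y-\frac12,y]$ or $[y,y+\frac12]$, and $M$ has full support on its range. Hence $\mu\ge c\min(F,1-F)$ on that range. Since $F(M)$ is uniform,

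$$
f_U(x-M)\ge c\mu(M)\quad(0\le x\le1),\qquad E\mu(M)^{-s}<\infty\quad(0<s<1). \tag{A.2}
$$

Let $m_0$ be the value of $m$ at the center of the cube. Fix a compact interval $\mathcal U_0\subset(-\max m,\,1-\min m)$ whose interior contains $x_0-\mathrm{range}(m)$ and $[-m_0,1-m_0]$. We move its endpoints to the nearest knots. On $\mathcal U_0$ we have $f_U\ge c$.

Finally, fix a compactly supported Lipschitz density $J$, and put

$$
J_h=h^{-1}J(\cdot/h),\qquad\ell(x)=\frac{J_h(x-x_0)}{f_X(x_0)},\qquad q_0(u)=\frac{f_{XU}(x_0,u)}{f_X(x_0)},\qquad r=\frac{q_0}{f_U}.
$$

The function $r$ is bounded and supported in $\mathcal U_0$.

For the first stage, let $\mathbf p$ be an $L^2(P)$-orthonormal basis of the additive splines, and let $Q_n=P_n\mathbf p\mathbf p'$. Write $\Delta=\Delta_U+\Delta_m$, where $\Delta_U=\mathbf p'Q_n^{-1}P_n(\mathbf pU)$. The remainder $\Delta_m$ depends only on the instruments.

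Let $\mathcal K$ be the reproducing kernel of the square-integrable splines on $\mathbb R$ with integer knots. This space has an orthonormal basis of integer translates of one exponentially decaying function (Daubechies, 1992, Section 5.4). Thus $|\mathcal K(y,y^*)|\le Ce^{-c|y-y^*|}$, and $\mathcal K(y,y)$ is continuous, positive and 1-periodic with mean one. Define

$$
G_z(z^*)=\sum_k\frac{\kappa_1\mathcal K(\kappa_1z_k,\kappa_1z_k^*)}{f_k(z_k)},\qquad\Delta_0(z)=\frac1n\sum_iG_z(\mathbf Z_i)U_i,
$$

$$
V_j(z,y)=\sum_k\frac{E(U^{2j}|Z_k=z_k)}{f_k(z_k)}\mathcal K(y_k,y_k).
$$

The kernel $G$ is $O(\kappa_1)$ and has bounded $L^1$ norm in either argument.

**Lemma A.1** *(i) $|\mathbf p|^2\le C\kappa_1$ and $P\Delta^2=O_P(\delta)$. Outside a negligible event, $\|Q_n-I\|\le L\sqrt\delta$, the norms of $\Delta_m$ in $L^2(P)$ and $L^2(P_n)$ are at most $C\kappa_1^{-2}$, and $\|\Delta\|_\infty+\|\Delta_0\|_\infty\le D$ for a nonrandom $D=L\sqrt\varepsilon$.*

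*(ii) If $\|Q_n-I\|\le\frac12$ and $\varphi(z)$ is nonrandom, then $E[(P\varphi\Delta)^2|\mathbf Z_1,\dots,\mathbf Z_n]\le C(n^{-1}+\kappa_1^{-4})P\varphi^2$.*

*(iii) $\|\Delta-\Delta_0\|_2=\tilde O(\varepsilon)$.*

*(iv) $\int\big||\mathbf p(z)|^2/\kappa_1-V_0(z,\kappa_1z)\big|dz\to0$ and $\int|E\Delta_0(z)^2-\delta V_1(z,\kappa_1z)|dz=O(1/n)$.*

**Proof.** An additive spline can be written $s=\sum s_k$ with $\sum\|s_k\|_2\le C\|s\|_2$. This gives $|\mathbf p|^2\le C\kappa_1$, and Bernstein's inequality gives the bound on $Q_n$. Spline approximation then gives the bounds on $\Delta_m$, as well as $\|\Delta_m\|_\infty\le C\kappa_1^{-3/2}\le C\sqrt\varepsilon$.

Given the instruments, $\Delta_U(z)$ is a linear combination of the $U_i$ whose squared weights sum to $O(\delta)$. Apply Hoeffding's inequality to it, and Bernstein's to $\Delta_0(z)$, on a fine grid of polynomial size. This gives the supremum bounds. The coefficient vector of $\Delta_U$ has conditional covariance at most $CI/n$, and $\kappa_1^{-4}=o(\delta)$. This proves (i) and (ii).

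Let $\vartheta_z=\exp\{-c\kappa_1\,\mathrm{dist}(z,\partial[0,1]^d)\}$, so that $\int\vartheta_zdz=O(1/\kappa_1)$. Extend each $s_k$ to $\mathbb R$ through its B-spline expansion. By the reproducing property and the Lipschitz continuity of $f_k$, the $k$th term of $G_z$ has $L^2(P)$ inner product

$$
s_k(z_k)+O(\kappa_1^{-1/2}+\kappa_1^{1/2}\vartheta_z)\|s_k\|_2
$$

with $s_k$. Its inner product with $s_l$, $l\ne k$, is $O(\|s_l\|_2)$, by the $L^1$ bound on $G$. Since $G_z$ is itself an additive spline,

$$
\|G_z-\mathbf p(z)'\mathbf p\|_2\le C(1+\kappa_1^{1/2}\vartheta_z). \tag{A.3}
$$

Hence $E\|\Delta_0-\mathbf p'P_n(\mathbf pU)\|_2^2\le C/n$. Also $\|\Delta_U-\mathbf p'P_n(\mathbf pU)\|_2=\tilde O(\delta)$, and (iii) follows.

The same calculation, with $\int\mathcal K(y,y^*)^2dy^*=\mathcal K(y,y)$, gives $P(G_z^2U^{2j})=\kappa_1V_j(z,\kappa_1z)+O(1+\kappa_1\vartheta_z)$. Together with (A.3), this proves (iv). ■

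The next lemma handles the dependence between $\tilde m$ and the sample. It requires no smoothness of the functions involved.

**Lemma A.2** *(i) Consider polynomially many bounded functions $\varphi$ of $O$, determined by $\tilde m$. W.p.a.1, all of them satisfy*

$$
|(P_n-P)\varphi|\le L\big\{\sqrt\delta\,P|\varphi|+(P\varphi^2/n)^{1/2}+\|\varphi\|_\infty/n\big\}.
$$

*(ii) Let $\Phi$ be a vector of at most $n$ such functions, with $|\Phi|^2\le Cn^{2/3}$ and $\|P\Phi\Phi'\|\le C$. Then $\|(P_n-P)\Phi\Phi'\|=\tilde O(n^{-1/6})$.*

*(iii) The increment of $\tilde m$ across a knot interval in $z_1$ exceeds $\sqrt\delta/\log^2n$ in absolute value with probability tending to one, uniformly over the intervals.*

**Proof.** Divide the indices into two halves. By symmetry it suffices to control sums over the first half.

*Step 1: a Gaussian component.* By A1(iii), the law of $X$ given $\mathbf Z$ is a mixture giving weight $c/\log n$ to $N(\frac12,\log^{-2}n)$ conditioned on $[0,1]$. In the second half, replace this component by the unconditioned normal. This changes the law of the sample by at most $2ne^{-\log^2n/8}$ in total variation, so we may work with the modified law.

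Let $\mathcal C$ index the second-half observations drawn from the normal component. Let $\mathcal G$ be generated by $\mathcal C$ and all second-half values of $(X,\mathbf Z)$ except $(X_j)_{j\in\mathcal C}$. Given $\mathcal G$ and the first half,

$$
\Gamma=\sum_{j\in\mathcal C}\mathbf p(\mathbf Z_j)(X_j-\tfrac12)\sim N(0,\Sigma),\qquad\Sigma=\frac1{\log^2n}\sum_{j\in\mathcal C}\mathbf p(\mathbf Z_j)\mathbf p(\mathbf Z_j)'.
$$

Outside a negligible event,

$$
\Sigma\succeq\frac{cn}{\log^3n}I,\qquad\sup_z|\mathbf p(z)'\Sigma^{-1}\Gamma|\le L\sqrt\delta,\qquad\|\tilde m\|_\infty\le C. \tag{A.4}
$$

These bounds follow in turn from Bernstein's inequality, a Gaussian tail bound on a grid, and Lemma A.1.

*Step 2: conditioning on the fit.* Write $\tilde m=\mathbf p'\tilde\theta$, and let $\mathbf o=(o_i)$ denote the first half. The normal equations read $\Gamma=T(\tilde\theta,\mathbf o)$, where

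$$
T(\theta,\mathbf o)=\sum_i\mathbf p(z_i)\{\mathbf p(z_i)'\theta-x_i\}+T_2(\theta)
$$

and $T_2$ is affine and $\mathcal G$-measurable. The Jacobian in $\theta$ is $nQ_n$. Given $\mathcal G$, the pair $(\mathbf o,\tilde\theta)$ therefore has density proportional to

$$
\det(nQ_n)\exp(-\tfrac12T'\Sigma^{-1}T) \tag{A.5}
$$

with respect to the product of copies of $P$ and Lebesgue measure.

Suppose (A.4) holds, and replace one $o_i$ by any point of the support while keeping $\tilde\theta$ fixed. The determinant changes by a factor $1+O(L\delta)$. The vector $T$ changes by a combination of two values of $\mathbf p$ with bounded coefficients. By (A.4), the whole of (A.5) changes by a factor $1+O(L\sqrt\delta)$.

Consider the density of $O_i$ with respect to $P$, given $\mathcal G$, $\tilde\theta$ and the rest of the first half. Let $A_i$ be the event that this density is uniformly within $L\sqrt\delta$ of one. It is measurable with respect to the conditioning variables, and we have just shown that it contains the event (A.4).

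*Step 3: a martingale.* Let $\mathcal F_i=\sigma(\mathcal G,\tilde\theta,O_1,\dots,O_i)$. By Markov's inequality, $\max_i\Pr(A_i^c|\mathcal F_{i-1})\le n^{-10}$ w.p.a.1. The functions $\varphi$ are determined by $\mathcal F_0$, so the tower property then gives

$$
\big|E[\varphi(O_i)|\mathcal F_{i-1}]-P\varphi\big|\le L\sqrt\delta\,P|\varphi|+2n^{-10}\|\varphi\|_\infty,
$$

$$
E[\varphi(O_i)^2|\mathcal F_{i-1}]\le2P\varphi^2+n^{-10}\|\varphi\|_\infty^2.
$$

Freedman's inequality given $\mathcal F_0$, with a union bound, proves (i). Likewise, the conditional mean of $\Phi\Phi'$ is within $L\sqrt\delta$ of $P\Phi\Phi'$, and its conditional second moment has norm $O(n^{2/3})$. The matrix inequality proves (ii).

For (iii), condition on $\mathcal G$ and the first half. Then $\tilde\theta$ is Gaussian, and w.p.a.1 its covariance is at least $cI/(n\log^3n)$. The increment is a linear functional of $\tilde\theta$ with norm at least $c\sqrt{\kappa_1}$, as one sees from the B-spline whose support starts at that interval. Its conditional variance is thus at least $c\delta/\log^3n$, which proves (iii). ■

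In the next lemma $a=a(X)$ and $b=b(\tilde U)$ range over the splines of step 2.

**Lemma A.3** *W.p.a.1, uniformly in $a$ and $b$:*

*(i) $\|a\|_2\asymp\|a\|_n$, $\|b1_{\mathcal U_0}\|_2\le C\|b\|_n$, $|\langle1/f_X,a\rangle_n|\le Ln^{-1/6}\|a\|_n$, and*

$$
|(P_n-P)\tau\{\ell-r(\tilde U)\}b|\le Ln^{-1/15}\|b\|_n;
$$

*(ii) $\|a\|_n+\|b\|_n\le L\|a+b\|_n$.*

*Moreover, (iii) all square-integrable $a,b$ with $\int_0^1a=0$ satisfy $\|a\|_2\le C\|a(X)+b(U)\|_P$.*

**Proof.** The density $\tilde f$ of $\tilde U$ on the window is bounded, and $\|\tilde f-f_U\|_\infty\le CD$. Apply Lemma A.2(ii) to $\tau$ times the vector consisting of:

- the $L^2$-normalized B-splines in $X$;
- the normalized B-splines in $X$ and in $\tilde U$, each multiplied by $1\{\tilde U\in\mathcal U_0\}$;
- the functions $\sqrt h\,\ell$, $r(\tilde U)$ and $1/f_X$.

Since $P(\tau a/f_X)=0$, and $\ell\neq0$ implies $\tilde U\in\mathcal U_0$, this proves (i).

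Put $\mathcal E=P[\tau1\{\tilde U\in\mathcal U_0\}(a+b)^2]$. For (ii) it suffices to prove

$$
\|a\|_2^2\le L\mathcal E. \tag{A.6}
$$

Indeed, (A.6) gives $\|b1_{\mathcal U_0}\|_2^2\le L\mathcal E$. The sample version of $\mathcal E$ is then $\mathcal E\{1+\tilde O(n^{-1/6})\}$, so $\|a\|_n\le L\|a+b\|_n$. The triangle inequality bounds $\|b\|_n$.

Let $\mathbf Z^*,\mathbf Z^{**}$ be independent and uniform on a small fixed cube at the center of $[0,1]^d$. Choose it so that $S=\tilde m(\mathbf Z^*)-\tilde m(\mathbf Z^{**})$ satisfies $|S|\le\frac14$, and so that $[0,1]-\tilde m(\mathbf Z^*)\subset\mathcal U_0$. Put

$$
w_a(s)=\int1\{x,x+s\in[0,1]\}\{a(x+s)-a(x)\}^2dx.
$$

Subtracting the values of $a(u+\tilde m(z))+b(u)$ at the two instrument values gives $Ew_a(S)\le C\mathcal E$. Here and below the expectation holds $\tilde m$ fixed.

Since $\Pr(S\ge c)\ge c$, some $s_1\in[c,\frac14]$ has $w_a(s_1)\le C\mathcal E$. Let $a^\circ$ be the $s_1$-periodic extension of $a|_{[0,s_1)}$, with Fourier coefficients $c_j$. Telescoping gives $\|a-a^\circ\|_2^2\le C\mathcal E$ on $[0,1]$. Hence $Ew_{a^\circ}(S)\le C\mathcal E$, and Parseval's identity yields

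$$
\sum_{j\neq0}|c_j|^2\{1-|\chi(2\pi j/s_1)|^2\}\le C\mathcal E,\qquad\chi(\omega)=Ee^{\mathrm i\omega\tilde m(\mathbf Z^*)}.
$$

As $\|a\|_2\le\|a-c_0\|_2$, (A.6) follows once $1-|\chi(\omega)|\ge1/L$ for all $|\omega|\ge1$.

The variable $m(\mathbf Z^*)$ has a density, so its characteristic function has modulus at most $1-c$ for $|\omega|\ge1$. Running the preceding argument with $m$ in place of $\tilde m$ proves (iii). Since $\|\Delta\|_1=O_P(\sqrt\delta)$, we also get the required bound on $\chi$ for $1\le|\omega|\le1/(\sqrt\delta\log n)$.

For larger $\omega$ we use the inequality

$$
1-\Big|\int_0^1e^{\mathrm ip(y)}dy\Big|\ge c\min\{1,|p(1)-p(0)|^2\},
$$

valid for real polynomials $p$ of bounded degree. To verify it, take $p(0)=0$. Use Taylor expansion for small coefficients, van der Corput's lemma for large ones, and compactness in between.

By Lemma A.2(iii) and Markov's inequality, w.p.a.1 at least half the knot intervals along the first side of the small cube have absolute increments above $\sqrt\delta/\log^2n$. Apply the inequality to $\omega\tilde m$ on each of them. This gives $1-|\chi(\omega)|\ge c/\log^6n$ for all remaining $\omega$. ■

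For $W\in\{X,\tilde U\}$, let $\Pi_W$ be the $\|\cdot\|_n$-projection on all splines in $W$ with the knots of step 2. The next lemma needs no lower bound on the density of $W$.

**Lemma A.4** *If $\xi$ is a bounded function of $O$ determined by $\tilde m$, then*

$$
\|\Pi_W\xi\|_n=\tilde O\big(\|E(\xi|W)\|_P+n^{-1/6}\|\xi\|_\infty\big).
$$

**Proof.** Scale so that $\|\xi\|_\infty\le1$. Lemma A.2(i) gives $\|E(\xi|W)\|_n^2\le L(\|E(\xi|W)\|_P^2+1/n)$. We may therefore assume $E(\xi|W)=0$.

Let $n(I)$ count the window observations with $W_i\in I$. Apply Lemma A.2(i) to $\tau1\{W\in I\}$ and $\tau\xi1\{W\in I\}$, for intervals with endpoints in $n^{-2}\mathbb Z$ in a fixed bounded range. This gives

$$
\Big|\sum_i\tau_i\xi_i1\{W_i\in I\}\Big|\le L\big\{\sqrt\delta\,n(I)+\sqrt{n(I)}+1\big\}.
$$

Each grid cell holds at most $L$ observations, so the bound extends to all intervals. The final $1$ can be dropped, because the sum vanishes when $n(I)=0$.

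For a spline $s$, the sets $\{s>y\}$ and $\{s<-y\}$ are unions of $O(\kappa)$ intervals in this range. Let $n_y$ count the window observations with $|s(W_i)|>y$. Integrating over levels and using the Cauchy–Schwarz inequality,

$$
n|\langle\xi,s\rangle_n|\le L\int_0^\infty\big(\sqrt\delta\,n_y+\sqrt{\kappa n_y}\big)dy.
$$

We have $n_y\le n\min(1,\|s\|_n^2/y^2)$, and $n_y=0$ for $y>\sqrt n\|s\|_n$. Hence $|\langle\xi,s\rangle_n|\le L(\sqrt\delta+\sqrt{\kappa/n})\|s\|_n$. ■

**Lemma A.5** $\|\Pi_XR\|_n+\|\Pi_{\tilde U}R\|_n=\tilde O(n^{1/30}\varepsilon)$.

**Proof.** We have $n^{-1/6}\|R\|_\infty=\tilde O(n^{1/30}\varepsilon)$, so by Lemma A.4 it remains to bound the conditional means. From $R=\dot\lambda(U)\Delta+O(D^2)$ and Lemma A.1(ii), $\|E(R|X)\|_P=\tilde O(\varepsilon)$.

Also $R=\dot\lambda(\tilde U)\Delta+O(D^2)$. It therefore suffices to bound $\|E(\Delta|\tilde U)\|_P^2=\int\tilde\nu^2/\tilde f$, where

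$$
\tilde\nu(u)=\int1\{0\le u+\tilde m(z)\le1\}\Delta(z)f(u+\tilde m(z),z)dz.
$$

Let $\nu(u)$ be the same integral with $m$ replacing $\tilde m$ in the indicator and in $f$. Put

$$
\alpha(u)=\Pr(0\le u+M\le1),\qquad\beta(u)=\Pr(|u+M|\le D\text{ or }|u+M-1|\le D)\le CD.
$$

If $\alpha\le2\beta$, then $\tilde\nu^2/\tilde f\le D^2\tilde f\le CD^2\beta$. Otherwise $\tilde f\asymp\alpha$ and $|\tilde\nu-\nu|\le C(D^2\alpha+D\beta)$. In both cases, with $0/0=0$,

$$
\frac{\tilde\nu^2}{\tilde f}\le C\Big\{\frac{\nu^2}{\alpha}+D^4\alpha+\frac{D^2\beta^2}{\alpha+\beta}\Big\}.
$$

Lemma A.1(ii) gives $\int\nu^2/\alpha=O_P(n^{-4/5})$. On the event defining $\beta(u)$ we have $\alpha(u)+\beta(u)\ge\mu(M)$. By Fubini's theorem and (A.2),

$$
\int\frac{\beta^2}{\alpha+\beta}\le CD^{9/10}\int\frac{\beta}{(\alpha+\beta)^{9/10}}\le CD^{19/10}E\mu(M)^{-9/10}\le CD^{19/10}.
$$

Thus $\|E(\Delta|\tilde U)\|_P=\tilde O(\varepsilon^{39/40})=\tilde O(n^{1/100}\varepsilon)$. ■

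At the threshold, $\Delta$ is as large as $h$. The next lemma shows that its fluctuations still average out within a kernel neighborhood.

**Lemma A.6** *Let $\tilde q$ be the density of $\tilde U$ under the measure $\ell\,dP$. Then $\|\tilde q-q_0\|_2=\tilde O(n^{-1/20})$.*

**Proof.** Both functions vanish outside $\mathcal U_0$, and we take $L^2$ norms on that interval. Let $\phi(z)=f(x_0,z)/f_X(x_0)$. For a function $s$ on the cube, define

$$
q[s](u)=\int J_h\{u-x_0+m(z)+s(z)\}\phi(z)dz.
$$

Then $\tilde q=\{1+O(h)\}q[\Delta]$ and

$$
\|q[s]\|_\infty\le C\Big(1+\frac{\|s\|_\infty}h\Big),\qquad\|q[s]-q[s^*]\|_1\le\frac Ch\|s-s^*\|_1,\qquad\|q[0]-q_0\|_1\le Ch.
$$

The last bound is (A.1). We combine these with $\|\cdot\|_2^2\le\|\cdot\|_1\|\cdot\|_\infty$.

If $\kappa_1\le n^{2/5}$, then $\|q[\Delta]\|_\infty=\tilde O(1)$ and $\|\Delta\|_1/h=O_P(n^{-1/10})$. The claim follows.

Now let $\kappa_1>n^{2/5}$. The functions $q[\Delta]$, $q[\Delta_0]$ and $Eq[\Delta_0]$ are uniformly $\tilde O(n^{1/30})$, so $L^1$ errors of order $Ln^{-2/15}$ are acceptable. Lemma A.1(iii) gives $\|q[\Delta]-q[\Delta_0]\|_1=\tilde O(\varepsilon/h)$, which is of that order.

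Replacing one observation changes $q[\Delta_0](u)$ by at most $C/(nh^2)$. By the Efron–Stein inequality, $\|q[\Delta_0]-Eq[\Delta_0]\|_2=O_P(n^{-1/10})$. It remains to show that $\|Eq[\Delta_0]-q[0]\|_1=O(n^{-2/15})$. We do this by three replacements.

First, a sum of independent centered variables bounded by $b$ is within $Cb$, in Wasserstein-1 distance, of the normal law with the same variance (Chen et al., 2011, Chapter 3). Here $b=O(\delta)$, and $V_1\ge c$. By Lemma A.1(iv), we may replace $\Delta_0(z)$ by $\{\delta V_1(z,\kappa_1z)\}^{1/2}N$, with $N$ standard normal, at a cost of $O(\varepsilon/h)$.

Second, under Lebesgue measure let $y$ be the fractional part of $\kappa_1z$, and let $z^*$ be a fresh uniform point in the knot cell of $z$. Then $z^*$ and $y$ are independent and uniform. Replacing $z$ by $z^*$ in $m$, in $\phi$ and in the first argument of $V_1$ costs $O(1/(\kappa_1h))=O(n^{-1/5})$.

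Third, fix $y$, $N$ and $z_2^*,\dots,z_d^*$. As a function of $z_1^*$, the term $\{\delta V_1(z^*,y)\}^{1/2}N$ has supremum and Lipschitz constant $O(\sqrt\delta|N|)$. By A2 and the change of variables formula, deleting it alters the image of $\phi\,dz_1^*$ by $O(\sqrt\delta|N|)$ in total variation. (This bound is trivial unless $\sqrt\delta|N|$ is small.) Averaging gives a cost of $O(n^{-1/6})$ and leaves $q[0]$. ■

**Lemma A.7** *(i) System (3.1) has a unique solution with $B\in L^2[0,1]$.*

*(ii) There are bounded functions $a_0,b_0$ such that $\rho_0=a_0(X)+b_0(U)$ satisfies $E(\rho_0|X)=1/f_X(X)$ and $E(\rho_0|U)=r(U)$.*

*(iii) Let $t=n^{-1/14}$, let $a_t,b_t$ be mollifications of $a_0,b_0$ at scale $t$, and put $\rho_t=a_t(X)+b_t(\tilde U)$. Uniformly over the splines of step 2,*

$$
|\langle\ell,b\rangle_n-\langle\rho_t,a+b\rangle_n|=\tilde O(n^{-1/28})\|a+b\|_n.
$$

**Proof.** (i) Eliminating $B_U$ gives

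$$
B(x)-E[E\{B(X)|U\}|X=x]=E[\psi-E(\psi|U)-\eta(U)|X=x]. \tag{A.7}
$$

The operator on the left is self-adjoint on $L^2(f_X)$, with quadratic form $\|B-E(B|U)\|_P^2$. By Lemma A.3(iii), it is invertible on the orthogonal complement of the constants. The right side is orthogonal to the constants because $\int\eta f_U=0$.

It is also square-integrable. Indeed $|\eta|\le C/f_U$, and $f_U(x-M)\ge c\min(x,1-x)^d$ because $m$ is Lipschitz. With (A.2) at $s=1-1/(4d)$, this gives $E(|\eta(U)|\,|X=x)\le C\min(x,1-x)^{-1/4}$.

(ii) By Lemma A.3(iii), the functions $a(X)+b(U)$ with $\int a=0$ form a closed space under $\|\cdot\|_P$, on which $a+b\mapsto\int bq_0$ is continuous. Its Riesz representer $\rho_0$ has $E(\rho_0|U)=r$, and $f_XE(\rho_0|X)$ is constant. Taking $b=1$ shows that the constant is one.

Now $b_0=r-E(a_0|U)$, and $|E(a_0|U)|\le C\|a_0\|_2f_U^{-1/2}$. By (A.2), $a_0=1/f_X-E(b_0|X)$ is bounded. Hence so is $b_0$.

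(iii) By (A.1), $a_0$ is Lipschitz. Before mollifying, extend it by constants, and extend $b_0$ by zero. The $j$th derivatives of $a_t$ and $b_t$ are $O(t^{-j})$.

Again by (A.1), a shift by $s$ changes both $f_U$ and $f_Ub_0=q_0-\int a_0(x)f_{XU}(x,\cdot)dx$ by $O(|s|)$ in $L^1$. Hence $\int f_U|b_0(\cdot+s)-b_0|\le C|s|$, and

$$
\|a_t-a_0\|_\infty+\int f_U|b_t-b_0|\le Ct. \tag{A.8}
$$

The function $E(\rho_t|X)-1/f_X$ is bounded, and its $L^1$ norm is $O(t+D/t)=O(t)$.

The function $E(\rho_t|\tilde U)-r(\tilde U)$ is also bounded. Its product with $\tilde f$ at $u$ is

$$
\int1\{0\le u+\tilde m\le1\}\{a_t(u+\tilde m)+b_t(u)-r(u)\}f(u+\tilde m,z)dz.
$$

Replacing $\tilde m$ by $m$ changes this by $O(D)$. After the replacement its $L^1$ norm is $O(t)$, by (ii) and (A.8). Both functions therefore have $\|\cdot\|_P$-norm $O(\sqrt t)$.

Finally, write

$$
\langle\ell,b\rangle_n-\langle\rho_t,a+b\rangle_n=\langle\ell-r,b\rangle_n-\langle\rho_t-r,b\rangle_n-\langle\rho_t-1/f_X,a\rangle_n-\langle1/f_X,a\rangle_n,
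$$

with $r=r(\tilde U)$. The population version of the first term is $\int(\tilde q-r\tilde f)b$, and $r\tilde f=q_0+O(D)$ on $\mathcal U_0$. Lemmas A.3(i) and A.6 thus bound the first and last terms. Lemma A.4 bounds the middle two. The total is $\tilde O(n^{-1/28})(\|a\|_n+\|b\|_n)$, and Lemma A.3(ii) completes the proof. ■

**Proof of Theorem 3.1.** We show that

$$
\langle\ell,\lambda(U)-\tilde\lambda(\tilde U)\rangle_n=\delta B(x_0)+o_P(\varepsilon). \tag{A.9}
$$

The theorem follows by taking $J$ to be $K$, and then the normalized positive and negative parts of $yK(y)$. These two parts have equal mass, and the scaled local-linear design matrix converges to $f_X(x_0)\mathrm{diag}(1,\mu_2)$.

*Step 1: removing the second stage.* Choose step 2 splines $g^*,\lambda^*$ within $C\kappa^{-2}$ of $g,\lambda$ on the relevant compact intervals. Then

$$
Y=g^*(X)+\lambda^*(\tilde U)+A+R+e,\qquad|A|\le C\kappa^{-2}=o(\varepsilon).
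$$

Let $\Pi$ be the least squares projection of step 2. By Lemma A.3(ii), $a+b\mapsto\langle\ell,b\rangle_n$ is well defined on its range. Let $\rho$ be the representer there. The left side of (A.9) equals

$$
\langle\ell,R\rangle_n-\langle\rho,A+R+e\rangle_n+O_P(\kappa^{-2}).
$$

Lemma A.7(iii) gives $\|\rho-\Pi\rho_t\|_n=\tilde O(n^{-1/28})$, so $\|\rho\|_n=O_P(1)$. Thus $\langle\rho,A\rangle_n=o_P(\varepsilon)$. Conditioning on all $(X_i,\mathbf Z_i)$ gives $\langle\rho,e\rangle_n=O_P(n^{-1/2})$.

Lemmas A.3(ii) and A.5 give $\|\Pi R\|_n=\tilde O(n^{1/30}\varepsilon)$, and spline approximation gives $\|\rho_t-\Pi\rho_t\|_n\le C(\kappa t)^{-2}$. Hence

$$
|\langle\rho-\rho_t,R\rangle_n|=\tilde O\big(n^{1/30-1/28}\varepsilon+n^{1/7-2/5}\sqrt\varepsilon\big)=o_P(\varepsilon).
$$

It remains to evaluate $\langle\ell-\rho_t,R\rangle_n$.

*Step 2: expansion.* Put

$$
w=\ell(X)-a_t(X)-b_t(U),\qquad\varphi_1=\tau w\dot\lambda(U),\qquad\varphi_2=\tau\{\dot b_t(U)\dot\lambda(U)-\tfrac12w\ddot\lambda(U)\}.
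$$

Since $\tilde U=U-\Delta$, Taylor's theorem gives

$$
\langle\ell-\rho_t,R\rangle_n=P_n(\varphi_1\Delta)+P_n(\varphi_2\Delta^2)+o(1)P_n(\tau|w|\Delta^2)+O(D^3/t^2).
$$

The last term is $o(\varepsilon)$. In the two middle terms, Lemma A.2(i) replaces $P_n$ by $P$ at a cost of $LD^2\{\sqrt\delta/t+(nh)^{-1/2}\}=o(\varepsilon)$. Moreover $P(\tau|w|\Delta^2)\le CP\Delta^2=O_P(\delta)$. Only the first two terms matter.

*Step 3: the linear term.* We have $E(|\varphi_1|\,|\mathbf Z)\le C$ and $E(\varphi_1^2|\mathbf Z)\le C/h$. Thus $P_n(\varphi_1\Delta_m)=O_P(\kappa_1^{-2})=o_P(\varepsilon)$.

Let $(H_{ij})$ be the first-stage hat matrix. Given the instruments, $P_n(\varphi_1\Delta_U)=n^{-1}\sum_{i,j}\varphi_{1i}H_{ij}U_j$ has mean $n^{-1}\sum_iH_{ii}E(\varphi_1U|\mathbf Z_i)$. To bound its variance, split $\varphi_1$ into its conditional mean and a centered part. The hat matrix has norm one and $\sum H_{ij}^2=O(\kappa_1)$, so the variance is at most $Cn^{-2}(n+\kappa_1/h)=o(\varepsilon^2)$.

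Uniformly in $i$, $H_{ii}=\{1+o_P(1)\}|\mathbf p(\mathbf Z_i)|^2/n$. The functions $E(\varphi_1U|\mathbf Z=z)$ converge boundedly as $n\to\infty$. Chebyshev's inequality, Lemma A.1(iv) and averaging of the periodic factor in $V_0$ now give

$$
P_n(\varphi_1\Delta)=\delta P(\varphi_1Uv_0)+o_P(\varepsilon).
$$

*Step 4: the quadratic term.* Let $\bar\varphi(z)=\int_0^1\varphi_2f(x,z)dx$. Integrating the $\dot b_t$ term by parts shows that $\bar\varphi$ is uniformly bounded. It also converges almost everywhere, since $b_t\to b_0$ almost everywhere and $M$ has a density. By Lemma A.1(iii),

$$
P(\varphi_2\Delta^2)=\int\bar\varphi\Delta_0^2+o_P(\varepsilon).
$$

Replacing one observation changes $\Delta_0$ by $O(1/n)$ in $L^1$. By the Efron–Stein inequality, the last integral has variance at most $CE\|\Delta_0\|_\infty^2/n=o(\varepsilon^2)$. By Lemma A.1(iv) and periodic averaging, its mean is $\delta P(\varphi_2v_1)+o(\varepsilon)$.

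*Step 5: the constant.* Integration by parts in $u$ gives

$$
P(\varphi_1Uv_0+\varphi_2v_1)=P\tau\{w\psi-b_t(U)\eta(U)\}\longrightarrow E(\psi|X=x_0)-P\tau\{\rho_0\psi+b_0(U)\eta(U)\}.
$$

By (3.1), $P\tau a_0\psi=P\tau a_0(B+B_U)$ and $P\tau b_0(\psi+\eta)=P\tau b_0(B+B_U)$. By Lemma A.7(ii), their sum is

$$
\int_0^1B+\int B_Uq_0=E[B_U(U)|X=x_0].
$$

The limit is therefore $E[\psi-B_U(U)|X=x_0]=B(x_0)$, which proves (A.9). ■

**Proof of Theorem 3.2.** The standard local-linear limit theorem (Fan and Gijbels, 1996) gives $\sqrt{nh}H(\bar\gamma-\gamma-\mathbf b)\overset{D}{\to}N(0,\Omega)$. Parts (i) and (ii) now follow from Theorem 3.1. For (iii), sufficiency is (i) with $c=0$. If $\kappa_1$ is not $o(n^{3/5})$, then $\kappa_1\sqrt{h/n}$ has a subsequential limit in $(0,\infty]$. Along that subsequence, (i) or (ii) rules out the oracle limit. ■

## B Proof of the Results in Section 4

**Proof of Proposition 4.1.** (i) With an independent first-stage sample, Lemmas A.1 and A.2(iii) apply to that sample. Lemma A.2(i)–(ii) follows from Bernstein's inequality given $\tilde m$. The only other change is in Step 3 of the proof of Theorem 3.1. There, by Lemma A.1(ii),

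$$
P_n(\varphi_1\Delta)=P(\varphi_1\Delta)+O_P(D/\sqrt{nh})=o_P(\varepsilon).
$$

This removes $v_0$. In a balanced design $v_0$ and $v_1$ are constant, so $\psi$ is a function of $U$ and cancels from (A.7).

(ii) The map $\lambda\mapsto B$ is linear. Let $\bar x(u)=E(X|U=u)$. If $B=0$ in a balanced design, (A.7) gives $E[\eta(U)|X]=0$, and hence

$$
0=P\tau X\eta(U)=v_1\int\bar x(u)\,\frac d{du}\{\dot\lambda(u)f_U(u)\}\,du.
$$

The function $\bar x$ is locally Lipschitz where $f_U>0$. If the last display held for every $\lambda$, then $\bar x$ would be constant. But $\bar x(u)\to0$ as $u\downarrow-\max m$, and $\bar x(u)\to1$ as $u\uparrow1-\min m$.

(iii) On the window, $(X,Z)$ is uniform on the unit square and $f_U(u)=(1-|u|)/2$. The design is balanced with $v_1=1/3$, so $\eta(u)=-(3u+\operatorname{sign}u)/3$. Also

$$
E(U|X)=X-\tfrac12,\qquad E(\operatorname{sign}U|X)=2X-1,\qquad E(X-\tfrac12|U)=U/2.
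$$

The right side of (A.7) is therefore $\frac53(x-\frac12)$. The operator on the left maps $x-\frac12$ to $\frac12(x-\frac12)$. Hence $B(x)=\frac{10}3(x-\frac12)$. ■
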